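# How Often Can Cross-Validation Be Beaten in Kernel Regression?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bandwidth selectors are often judged by the fraction of samples in which they have smaller error than cross-validation. We determine how large this fraction can be as the sample size grows, for the Nadaraya–Watson estimator with equally spaced design and average squared error. Take normal errors, the Epanechnikov kernel, and a Hölder ball of order $s\in(2,3]$ of functions bounded away from the constants. The largest fraction that can be guaranteed tends to 5/6 if $s>9/4$, and to 1/2 if $s<9/4$. One explicit selector, which does not use $s$, attains both values, and does so under every error law with all moments finite. At each function of the ball with nonzero slope at an end of the interval, it wins with probability tending to one.

**KEYWORDS:** Kernel regression, bandwidth, cross-validation, Pitman closeness, minimax bound.

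## 1. INTRODUCTION

Consider the fixed design model
$$Y_i=\theta(x_i)+\epsilon_i,\qquad x_i=(i-\tfrac12)/n,\quad i=1,\dots,n. \tag{1.1}$$
We identify a function on $[0,1]$ with its vector of values at the design points. The Nadaraya–Watson fit is $S_hY$, where
$$(S_h)_{ij}=\frac{K((x_i-x_j)/h)}{\sum_l K((x_i-x_l)/h)}. \tag{1.2}$$
The leave-one-out matrix $T_h$ is obtained by setting the diagonal of $S_h$ to zero and rescaling each row to sum to one. Put
$$L(h)=\|S_hY-\theta\|^2,\qquad CV(h)=\|Y-T_hY\|^2 .$$
Thus $L/n$ is the integrated squared error with the integral replaced by the average over the design. All bandwidths lie in $H_n=[n^{-0.9},n^{-0.1}]$, and $\hat h$ is the smallest minimiser of $CV$. A *selector* is any $H_n$-valued statistic, possibly randomised.

Kim (1993) proposed a bootstrap selector that starts from $\hat h$; see Faraway and Jhun (1990) for densities. Part of his evidence is the percentage of simulated samples in which it beats cross-validation, which is between 50 and 66. How good is such a score? To answer this we need the largest possible value of the *win rate*
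$$w_n(\tilde h,\theta)=P_\theta\{L(\tilde h)<L(\hat h)\}, \tag{1.3}$$
which is the closeness criterion of Pitman (1937) applied to bandwidths.

We find the limiting minimax value of (1.3) under normal errors, over Hölder balls of order $s\in(2,3]$ with nearly constant functions removed. It is 1/2 for $s<9/4$. For $s>9/4$ it depends only on the kernel, and equals 5/6 for the Epanechnikov kernel used by Kim. A single selector attains both values. Hence the gain at smooth functions has no asymptotic cost, in win rate, at rough ones.

The closest earlier results are the following. Härdle, Hall and Marron (1988) found the limit law of the distance from $\hat h$ to the minimiser of the loss, with the ends of the interval weighted out. It has a part linear in the errors and a part quadratic in them. Hall and Johnstone (1992) gave information bounds for estimating that minimiser, and efficient selectors which remove the quadratic part. Our argument builds on this decomposition and on their idea of estimating one of its parts. Their bounds concern the size of the error, and removing the quadratic part is not optimal for (1.3): it wins 72.7% of the time, against the attainable 83.3%. We also keep the ends of the interval, whose dominant effect on the bias is well known (Rice, 1984).

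The exponent 9/4 is the threshold for root-$n$ estimation of an integrated squared first derivative (Bickel and Ritov, 1988). That a small shift can improve an estimator in Pitman's sense was noted by Efron (1975) for a normal mean. Recent work on tuned estimators treats their optimism (Tibshirani and Rosset, 2019) and limit laws (Dæhlen, Hjort and Hobæk Haff, 2026). We know of no earlier determination of the best value of (1.3).

## 2. LIMITING WIN RATES

In this section we expand the loss around $\hat h$, construct the selector, and prove that its win rate cannot be improved.

**[Assumptions]**

**A.1** The $\epsilon_i$ are iid with mean 0, variance $\sigma^2>0$ and all moments finite.

**A.2** $K$ is a continuous symmetric density, positive on $(-1,1)$ and zero elsewhere. Its restriction to $[-1,1]$ is $C^2$.

**A.3** $\theta\in\mathcal F(s,M)=\{\theta:\|\theta\|_s\le M,\ \int\theta'^2\ge1/M\}$, where $2<s\le3$. Here $\|\theta\|_s$ is $\max_{j\le2}\sup|\theta^{(j)}|$ plus the Hölder constant of $\theta''$ with exponent $s-2$.

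Call $\theta$ *flat* if $\theta'(0)=\theta'(1)=0$. Let $J(u)=-(uK(u))'$ on $[-1,1]$ and $J=0$ elsewhere. Put
$$R=\int K^2,\qquad \mu=\int u^2K,\qquad \gamma^2=\frac{2\int J^2}{R},\qquad \Pi(x)=\frac12+\frac{\arctan x}{\pi}.$$
If $Z_1,Z_2$ are independent standard normal variables, rotational symmetry gives
$$P\{Z_2(Z_1+xZ_2)>0\}=E\,\Phi(x|Z_2|)=\Pi(x),\qquad x\ge0 .$$

A dot denotes the right derivative with respect to $\log h$. The letters $c,C$ denote positive constants that may change from line to line. Order symbols are uniform over $\mathcal F(s,M)$ unless $\theta$ is said to be fixed.

### 2.1 Asymptotic behaviour of the loss

**Lemma 1.** Let $h,h'\in H_n$ and $\delta=|\log(h/h')|\le1$. If $A$ is any of $S,T,\dot S,\dot T$, then
$$\|A_h\|_{op}+h\|A_h\|_F^2=O(1),\qquad \|S_h-T_h\|_{op}+\|\dot S_h-\dot T_h\|_{op}=O(1/(nh)),$$
$$\|A_h-A_{h'}\|_{op}+h\|A_h-A_{h'}\|_F^2=O(\delta+1/(nh)).$$
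Suppose $h\le x_i\le1-h$, $j\ne i$, and $u=(x_i-x_j)/h\in[-1,1]$. Up to $O(1/(nh))$, the $(i,j)$ entries of $nhS_h$ and $nhT_h$ equal $K(u)$, and those of $nh\dot S_h$ and $nh\dot T_h$ equal $J(u)$.

**Proof.** The denominators in (1.2) are of exact order $nh$. The numerator has derivative $(K+J)(u)$, and $\int J=0$. The quotient rule and Riemann sums for functions of bounded variation give the entries. In every row and column there are $O(nh)$ nonzero entries, each $O(1/(nh))$.

When $h$ changes to $h'$, the entries change by $O((\delta+1/(nh))/(nh))$. The only exceptions are the $O(nh\delta+1)$ places in each row and column crossed by the edge of the kernel. The norm bounds follow, since the operator norm is at most the largest absolute row or column sum. Finally, $S_h-T_h=\mathrm{diag}(S_h)(I-T_h)$, where $\mathrm{diag}(S_h)$ and its derivative are $O(1/(nh))$. ∎

Define
$$\beta_h(x)=\frac{\int_0^1K((y-x)/h)\{\theta(y)-\theta(x)\}dy}{\int_0^1K((y-x)/h)dy},\qquad q(u)=\frac{\int_u^1vK(v)dv}{\int_{-u}^1K(v)dv}\quad(0\le u\le1),$$
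with $q(u)=0$ for $u>1$, and
$$V=\frac{\sigma^2R}{h},\qquad B_3=nh^3\{\theta'(0)^2+\theta'(1)^2\}\int q^2,\qquad B_4=\frac{nh^4\mu^2}{4}\int\theta''^2 .$$

**Lemma 2.** The following hold uniformly in $h\in H_n$.

(a) The entries of $(S_h-I)\theta$ and $(T_h-I)\theta$ are $\beta_h(x_i)+O(1/n)$. Those of $\dot S_h\theta$ and $\dot T_h\theta$ are $\dot\beta_h(x_i)+O(1/n)$.

(b) $\dot\beta_h(x)=\mu h^2\theta''(x)+O(h^s)$ on $[h,1-h]$. Elsewhere $\dot\beta_h(x)=O(h|\theta'(0)|+h|\theta'(1)|+h^2)$.

(c) For $j=0,1,2$, the $j$th derivative of $\beta_h$ in $\log h$ has squared norm $O(B_3+B_4)$. The $j$th derivative of $\|\beta_h\|^2$ is $(3^jB_3+4^jB_4)(1+O(n^{-c}))$.

**Proof.** The functions $y\mapsto K((y-x)/h)\{\theta(y)-\theta(x)\}$, and the same with $K+J$ in place of $K$, have total variation $O(h)$. Riemann sums therefore give (a) for $S$. It follows for $T$ because the rows of $S-T$ and $\dot S-\dot T$ sum to zero and have absolute sums $O(1/(nh))$.

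For $x\in[h,1-h]$, differentiate $\int K(u)\{\theta(x+hu)-\theta(x)\}du$ under the integral. The $j$th derivative is $2^{j-1}\mu h^2\theta''(x)+O(h^s)$.

For $x<h$, write $\theta(y)=\theta(0)+\theta'(0)y+\varrho(y)$. The linear part contributes $\theta'(0)hq(x/h)$ to $\beta_h(x)$. On $[0,2h]$ we have $\varrho^{(j)}=O(h^{2-j})$, so the contribution of $\varrho$ and its first two derivatives are $O(h^2)$. Since $K(1)=0$, $\dot\beta_h(x)$ is continuous at $h=x$, and hence locally Lipschitz in $h$. The right end is treated in the same way. This proves (b).

The $j$th derivative of $h^2q^2(x/h)$ is $h^2f_j(x/h)$, where $f_0=q^2$ and $f_{j+1}=2f_j-uf_j'$. Integration by parts gives $\int f_j=3^j\int q^2$. Summing over the design produces the two main terms in (c). The cross terms and remainders near the ends total $O(h^{1/2}(B_3+nh^4))$. Those in the interior total $O(nh^{s+2})$. Finally, $\int\theta'^2\ge1/M$ implies $\theta'(0)^2+\int\theta''^2\ge c$, so $nh^4=O(B_3+B_4)$. ∎

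Let $m(h)=V+\|\beta_h\|^2$. By Lemma 2(c),
$$\ddot m=(V+9B_3+16B_4)(1+O(n^{-c}))\asymp m .$$
So $m$ is strictly convex in $\log h$. Its minimiser $h_n=h_n(\theta)$ satisfies
$$V=(3B_3+4B_4)(1+O(n^{-c})),\qquad cn^{-1/4}\le h_n\le Cn^{-1/5},\qquad m(h_n)\asymp 1/h_n . \tag{2.1}$$
Let $\kappa$ be the value of $V+9B_3+16B_4$ at $h_n$, so that $\kappa\asymp1/h_n$.

We use the inequality of Whittle (1960). Under A.1, for each $p\ge2$, the $L^p$ norm of
$$\langle a,\epsilon\rangle+\langle\epsilon,A\epsilon\rangle-\sigma^2\mathrm{tr}A$$
is at most $C_p(\|a\|+\|A\|_F)$. All coefficients $a_h,A_h$ below are Lipschitz in $h$ on each interval $[j/n,(j+1)/n)$, with constants polynomial in $n$. Apply Markov's inequality on a polynomially fine grid containing the points $j/n$. For each $\eta>0$, with probability tending to one,
$$|\langle a_h,\epsilon\rangle+\langle\epsilon,A_h\epsilon\rangle-\sigma^2\mathrm{tr}A_h|\le n^\eta(\|a_h\|+\|A_h\|_F+1)\quad\text{for all }h\in H_n. \tag{2.2}$$

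Put $U(h)=\langle\epsilon,\dot T_hY\rangle$ and $U=U(h_n)$. The next result shows that $2U$ is the slope of the loss at $\hat h$.

**Proposition 1.** Assume A.1–A.3. There is $c_1\in(0,1/10)$ such that the following hold with $I_n=\{h:|\log(h/h_n)|\le n^{-c_1}\}$.

(a) $\log(\hat h/h_n)=O_p(h_n^{1/2})$. With probability tending to one, $L(h)>L(\hat h)$ for all $h\in H_n\setminus I_n$.

(b) Uniformly in $h\in I_n$, with $t=\log(h/\hat h)$,
$$L(h)-L(\hat h)=t\{2U+o_p(h_n^{-1/2})\}+\kappa t^2\{\tfrac12+o(1)\}. \tag{2.3}$$

**Proof.** *Localisation.* We have
$$CV(h)-\|\epsilon\|^2=\|T_hY-\theta\|^2-2\langle\epsilon,T_hY-\theta\rangle. \tag{2.4}$$
The last term has mean zero, since $T_h$ has zero diagonal. By Lemmas 1 and 2, both $L(h)$ and (2.4) have mean $m(h)(1+O(n^{-c}))$. Their linear and quadratic coefficients have norms $O(m(h)^{1/2})$, and $m(h)\ge cn^{1/5}$. By (2.2), both equal $m(h)(1+O_p(n^{-c_0}))$ uniformly in $h$, for some $c_0\in(0,1/10)$.

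Also $m(h)\ge m(h_n)\{1+c\log^2(h/h_n)\}$. Take $c_1=c_0/3$. Then, with probability tending to one, $\hat h$ is interior to $I_n$ and the second claim in (a) holds.

*Derivatives.* In the rest of the proof, all bounds are uniform on $I_n$. By (2.4),
$$\dot L(h)-\dot{CV}(h)=2U(h)+2\langle(S_h-T_h)Y,\dot S_hY\rangle+2\langle T_hY-\theta,(\dot S_h-\dot T_h)Y\rangle .$$
Here $\|\dot S_hY\|+\|T_hY-\theta\|=O_p(h_n^{-1/2})$ and $\|Y\|/(nh)=O_p(n^{-1/4})$. By Lemma 1, the last two terms are $o_p(h_n^{-1/2})$.

Since $2\int KJ=-R$, Lemma 1 gives $2\,\mathrm{tr}(S_h^\top\dot S_h)=-R/h+O(1)$. With Lemma 2(a), this yields $E\dot L(h)=\dot m(h)+O(1)$.

Let $\Lambda(h)=\dot L(h)-E\dot L(h)$. Both $\Lambda(h)$ and $U(h)$ are centred linear-quadratic forms with coefficient norms $O(h_n^{-1/2})$. Lemma 2 gives, with $\delta=|\log(h/h_n)|$,
$$\|(\dot T_h-\dot T_{h_n})\theta\|=O(\delta h_n^{-1/2}+n^{-1/2}), \tag{2.5}$$
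and likewise for $S$ and $\dot S$. Together with Lemma 1, this shows that the coefficients of $\Lambda(h)-\Lambda(h_n)$ and $U(h)-U$ have norms $O(n^{-c}h_n^{-1/2})$. By (2.2), both differences are $o_p(h_n^{-1/2})$. Hence
$$\dot L(h)=\dot m(h)+\Lambda(h_n)+o_p(h_n^{-1/2}),\qquad \dot{CV}(h)=\dot m(h)+\Lambda(h_n)-2U+o_p(h_n^{-1/2}).$$

*The minimiser.* The same formulas hold for left derivatives, by taking limits. At $\hat h$, the left derivative of $CV$ is nonpositive and the right derivative is nonnegative. Therefore
$$\dot m(\hat h)+\Lambda(h_n)=2U+o_p(h_n^{-1/2}).$$
Since $\dot m(h_n)=0$ and $\ddot m=\kappa(1+o(1))$ on $I_n$, this proves the first claim in (a). It also gives $\dot L(h)=2U+\kappa t(1+o(1))+o_p(h_n^{-1/2})$. Integration gives (2.3). ∎

Write $\dot T_{h_n}\theta=v_I+v_E$. The vector $v_I$ keeps the coordinates with $h_n\le x_i\le1-h_n$, and $v_E$ keeps those near the ends. Then
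$$U=Q+N_E+N_I,\qquad Q=\langle\epsilon,\dot T_{h_n}\epsilon\rangle,\quad N_E=\langle\epsilon,v_E\rangle,\quad N_I=\langle\epsilon,v_I\rangle .$$

**Lemma 3.** We have
$$h_n\mathrm{Var}\,Q\to2\sigma^4\textstyle\int J^2,\qquad h_n\mathrm{Var}\,N_E=O(1),\qquad h_n\mathrm{Var}\,N_I\le\sigma^4R+o(1).$$
Along any sequence in $\mathcal F(s,M)$ for which these scaled variances converge, $h_n^{1/2}(Q,N_E,N_I)$ converges in law to independent centred normal variables with the limiting variances.

For flat $\theta$, $h_n\mathrm{Var}\,N_E\to0$ and $h_n\mathrm{Var}\,N_I\to\sigma^4R$. For fixed $\theta$ that is not flat, $h_n\asymp n^{-1/4}$ and $h_n\mathrm{Var}\,N_I\to0$.

**Proof.** Write $h=h_n$. As $\dot T_h$ has zero diagonal, $Q$ is uncorrelated with every linear form in $\epsilon$, and
$$\mathrm{Var}\,Q=\sigma^4\sum_{i<j}\{(\dot T_h)_{ij}+(\dot T_h)_{ji}\}^2 .$$
Lemma 1 evaluates this sum. Lemma 2 gives $\|v_I\|^2=4B_4+o(1/h)$ and $\|v_E\|^2=O(B_3+1)$. All the statements about variances and $h_n$ now follow from (2.1).

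Cut $[0,1]$ into $\lfloor h^{-1/2}\rfloor$ equal blocks. Delete from $Q$ the terms linking different blocks, and delete from $Q$ and $N_I$ the terms in the first and last blocks. The deleted terms have variance $O(h^{-1/2})$, which is negligible. What remains is independent of $N_E$ and is a sum of independent block contributions. After scaling by $h^{1/2}$, each has fourth moment $O(h)$ by Whittle's inequality, so Lyapunov's theorem applies. It also applies to $h^{1/2}N_E$, whose largest coefficient tends to zero. ∎

### 2.2 Correction procedure

By (2.3), a short step from $\hat h$ wins whenever its direction is opposite to the sign of $U$. We estimate $U$ by replacing the errors with residuals.

Let $g=1/\lceil n^{1/5}/\log n\rceil$, and cut $[0,1]$ into intervals of length $g$. Let $P$ be the least squares projection onto functions that are quadratic on each interval. Put
$$\hat\sigma^2=\|Y-PY\|^2/n,\qquad \hat U=\langle Y-PY,\dot T_{\hat h}Y\rangle+\hat\sigma^2\,\mathrm{tr}(P\dot T_{\hat h}),$$
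$$h^*=\hat h\exp\{-t_n\,\mathrm{sgn}\,\hat U\},\qquad t_n=n^{-1/8}/\log n . \tag{2.6}$$
Here $\mathrm{sgn}\,0=1$, and bandwidths are truncated to $H_n$ if necessary.

**Lemma 4.** There are nonrandom numbers $b_n=b_n(\theta)$ such that
$$\hat U=Q+N_E+b_n+o_p(h_n^{-1/2}).$$
If $s>9/4$, then $b_n=o(h_n^{-1/2})$. The same is true for every $s>2$ if $\theta$ is fixed and not flat.

**Proof.** The projection $P$ has rank $3/g$ and is block diagonal. Its entries are $O(1/(ng))$, because the normalised Gram matrices of the quadratics converge to a nonsingular limit. Hence $r=\theta-P\theta$ has entries $O(g^s)$. Since $s>2$,
$$\|r\|=O(n^{1/2}g^s)=O(n^{-c}h_n^{-1/2}).$$
It follows that $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$. The statistic $\hat U$ is the value at $h=\hat h$ of
$$U(h)-\langle P\epsilon,\dot T_h\theta\rangle-\{\langle P\epsilon,\dot T_h\epsilon\rangle-\sigma^2\mathrm{tr}(P\dot T_h)\}+(\hat\sigma^2-\sigma^2)\mathrm{tr}(P\dot T_h)+\langle r,\dot T_h\epsilon\rangle+\langle r,\dot T_h\theta\rangle .$$

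The fourth term is $O_p(n^{-1/2}/g)$, and the fifth is $o_p(h_n^{-1/2})$ by (2.2). In the first three terms, $\hat h$ may be replaced by $h_n$, by Lemma 1, (2.5) and (2.2). In the last term, this replacement costs $O_p(\|r\|)$, by (2.5) and Proposition 1(a). So we put $h=h_n$ and $b_n=\langle r,\dot T_h\theta\rangle$.

The term in braces has variance $O(\|P\dot T_h\|_F^2)=O(1/g)=o(1/h)$. The vector $v_E$ has $O(nh)$ nonzero entries, so
$$\|Pv_E\|^2\le C\|v_E\|_1^2/(ng)\le C(h/g)\|v_E\|^2=o(1/h).$$
By Lemma 2 and the Hölder continuity of $\theta''$,
$$\|v_I-Pv_I\|=O\{n^{1/2}h^2(g^{s-2}+h^{1/2})\}=o(h^{-1/2}).$$
Thus $\langle P\epsilon,\dot T_h\theta\rangle=N_I+o_p(h^{-1/2})$, which proves the expansion.

Since $Pr=0$, we have $b_n=\langle r,v_I-Pv_I\rangle+\langle r,v_E\rangle$. The second term is $O(g^s(nh)^{1/2}h^{-1/2})=o(h^{-1/2})$. Therefore
$$h^{1/2}|b_n|\le C(nh^{5/2}g^{2s-2}+nh^3g^s)+o(1).$$
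As $h\le Cn^{-1/5}$, the right side tends to zero when $s>9/4$. If $h\asymp n^{-1/4}$, it does so for every $s>2$. ∎

### 2.3 Win rate of the procedure

**Theorem 1.** Under A.1–A.3, the selector (2.6) has the following properties.

(i) $\liminf_n\inf_{\theta\in\mathcal F(s,M)}w_n(h^*,\theta)\ge1/2$.

(ii) If $s>9/4$, this lower limit is at least $\Pi(\gamma)$, and $w_n(h^*,\theta)\to\Pi(\gamma)$ for each flat $\theta$.

(iii) $w_n(h^*,\theta)\to1$ for each $\theta$ that is not flat.

**Proof.** By (2.1), $t_n=o(h_n^{1/2})$. So Proposition 1 gives
$$L(h^*)-L(\hat h)=-2t_n\{U\,\mathrm{sgn}\,\hat U+o_p(h_n^{-1/2})\}.$$
Take any sequence in $\mathcal F(s,M)$. Pass to a subsequence along which the scaled variances in Lemma 3 converge and $h_n^{1/2}b_n\to b\in[-\infty,\infty]$. By Lemmas 3 and 4, the win rate tends to
$$P\{\mathrm{sgn}(X+b)=\mathrm{sgn}(X+Z)\}. \tag{2.7}$$
Here $X\sim N(0,a^2)$ and $Z\sim N(0,z^2)$ are independent, with $a^2\ge2\sigma^4\int J^2$ and $z^2\le\sigma^4R$.

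Let $\psi(x)=E\,\mathrm{sgn}(x+Z)$. Then (2.7) equals $\frac12+\frac12E\{\mathrm{sgn}(X+b)\psi(X)\}$. Both factors are nondecreasing in $X$, and $E\psi(X)=0$. The expectation is therefore nonnegative, whatever $b$ is. This proves (i).

If $b=0$, then (2.7) equals $\Pi(a/z)\ge\Pi(\gamma)$, with $\Pi(\infty)=1$. For flat $\theta$ we have $a/z=\gamma$. For fixed $\theta$ that is not flat we have $z=0$. Lemma 4 now gives (ii) and (iii). ∎

### 2.4 Upper bounds

A rule that knows $\theta$ can always choose the minimiser of $L$. An upper bound must therefore refer to a set of regression functions. Arbitrarily small balls suffice.

**Theorem 2.** Assume A.2, normal errors and $2<s\le3$. Let $\theta_0$ be flat and nonconstant, with $\|\theta_0\|_s<\infty$. For $\rho>0$, let $\mathcal B$ be the set of flat $\theta$ with $\|\theta-\theta_0\|_s\le\rho$, and put
$$w^*=\limsup_n\ \sup_{\tilde h}\ \inf_{\theta\in\mathcal B}w_n(\tilde h,\theta).$$
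The selectors may depend on $\theta_0$, $\rho$, $s$ and $\sigma$.

(i) $w^*\le\Pi(\gamma)$.

(ii) If $s<9/4$, then $w^*\le1/2$.

(iii) If the supremum is restricted to selectors with $|\log(\tilde h/\hat h)|\ge\zeta n^{-1/10}$, for a fixed $\zeta>0$, then $w^*<\Pi(\gamma)$.

**Proof.** Rescale so that $\sigma=1$, and decrease $\rho$ so that $\mathcal B\subset\mathcal F(s,M)$ for some $M$. Write $h=h_n(\theta_0)\asymp n^{-1/5}$ and
$$U_0=\langle\epsilon,\dot T_h\theta_0\rangle+\langle\epsilon,\dot T_h\epsilon\rangle .$$

*Step 1: a winner must guess a sign.* Suppose $\theta\in\mathcal B$ and $\|\theta-\theta_0\|_s\to0$. Then $h_n(\theta)/h\to1$ by (2.1). The bounds in Lemma 2(a,b), applied by linearity to $\theta-\theta_0$, give $\|\dot T_h(\theta-\theta_0)\|=o(h^{-1/2})$. With Lemma 1 and (2.5), this gives $U=U_0+o_p(h^{-1/2})$.

Let $d=\mathrm{sgn}(\hat h-\tilde h)$. By Proposition 1, outside an event of vanishing probability, a win implies
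$$d\,h^{1/2}U_0>y_0-o_p(1). \tag{2.8}$$
In general we take $y_0=0$. In case (iii), the quadratic term in (2.3) allows $y_0=c\zeta>0$. Neither the exceptional event nor the remainder depends on the selector.

*Step 2: cosine coordinates.* Let $\phi_0=1$ and $\phi_k(x)=\sqrt2\cos\pi kx$. The vectors $f_k=n^{-1/2}\phi_k$, $0\le k<n$, are orthonormal. They are eigenvectors of the symmetric matrix
$$A_{ij}=\frac1{nh}\Big\{J\Big(\frac{x_i-x_j}h\Big)+J\Big(\frac{x_i+x_j}h\Big)+J\Big(\frac{2-x_i-x_j}h\Big)\Big\},$$
with uniformly bounded eigenvalues
$$\ell_k=(nh)^{-1}\sum_{j\in\mathbb Z}J(j/(nh))\cos(\pi kj/n).$$
By Lemma 1, $\|\dot T_h-A\|_F=O(1)$. Put $e_k=\langle\epsilon,f_k\rangle$ and $\nu_k=\langle\dot T_h\theta_0,f_k\rangle$. The $e_k$ are iid standard normal, and
$$h^{1/2}U_0=h^{1/2}\sum_k\{\nu_ke_k+\ell_k(e_k^2-1)\}+o_p(1). \tag{2.9}$$
We have $h\sum\nu_k^2\to R$ and $h\sum\ell_k^2\to\int J^2$. By Lemma 2 and (2.1), for each fixed $k$,
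$$h^{1/2}\nu_k\to a_k=\Big(R\Big/\!\int\theta_0''^2\Big)^{1/2}\int\theta_0''\phi_k,\qquad\text{and}\qquad\sum_{k\ge0}a_k^2=R .$$

Fix an integer $k_0$ and $D\ge0$, and let $\mathcal K=\{k:k_0<k\le D/h\}$. Riemann sums give
$$h\sum_{\mathcal K}\ell_k^2\to J_D=\int_0^D\Big\{\int J(u)\cos(\pi vu)\,du\Big\}^2dv .$$
By Plancherel's theorem, $J_D\uparrow\int J^2$ as $D\to\infty$. Put
$$\alpha^2=\sum_{k\le k_0}a_k^2+2J_D,\qquad \omega^2=R+2\int J^2-\alpha^2,$$
taking $k_0$ large enough that $\alpha>0$. We allow $D>0$ only when $s<9/4$.

*Step 3: a family of priors.* Fix $p_0>0$. For $|p|\le p_0$, let
$$\theta=\theta_0+\frac p\alpha\sum_{k\le k_0}a_kf_k+\sum_{k\in\mathcal K}\xi_kf_k .$$
The $\xi_k$ are independent of each other and of $\epsilon$, with
$$\xi_k\sim N(0,\tau_k),\qquad \tau_k=h^{1/2}(C_0+2p\ell_k/\alpha).$$
The constant $C_0$ is chosen so that $\tau_k\ge0$ for all $|p|\le p_0$.

This $\theta$ is flat, and the first sum has $\|\cdot\|_s$-norm $O(n^{-1/2})$. A trigonometric polynomial of degree $N$ with independent centred normal coefficients, whose variances sum to $v$, has supremum $O_p((v\log N)^{1/2})$ (Kahane, 1985, Chapter 6). Since $n^{-1}\asymp h^5$, the $j$th derivative of the second sum has supremum $O_p(h^{9/4-j}\sqrt{\log n})$. Interpolating between $j=2$ and $j=3$, its $\|\cdot\|_s$-norm is $O_p(h^{9/4-s}\sqrt{\log n})$. Thus $\|\theta-\theta_0\|_s\to0$ in probability, and Step 1 applies.

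*Step 4: the likelihood.* Let $P_p$ be the resulting law, and put $Z_k=\langle Y-\theta_0,f_k\rangle$. These variables are independent. They are $N(pa_k/\alpha,1)$ for $k\le k_0$, $N(0,1+\tau_k)$ for $k\in\mathcal K$, and $N(0,1)$ otherwise. With $v_0=1+C_0h^{1/2}$, define the statistics
$$X_n=\frac1\alpha\Big\{\sum_{k\le k_0}a_kZ_k+h^{1/2}\sum_{\mathcal K}\ell_k(Z_k^2-v_0)\Big\},$$
$$W_n=h^{1/2}\Big\{\sum_{k>k_0}\nu_kZ_k+\sum_{k\notin\mathcal K}\ell_k(Z_k^2-1)\Big\}.$$
Under $P_0$ they are uncorrelated, and their quadratic coefficients tend uniformly to zero. Their joint moment generating function therefore converges to that of independent variables $X\sim N(0,1)$ and $W\sim N(0,\omega^2)$.

Put $\eta_k=2p\ell_kh^{1/2}/(\alpha v_0)$. The coordinates in $\mathcal K$ contribute to the log likelihood ratio of $P_p$ to $P_0$ the amount
$$\frac12\sum_{\mathcal K}\Big\{\frac{Z_k^2}{v_0}\frac{\eta_k}{1+\eta_k}-\log(1+\eta_k)\Big\}=\frac12\sum_{\mathcal K}\eta_k\Big(\frac{Z_k^2}{v_0}-1\Big)-\frac14\sum_{\mathcal K}\eta_k^2+o_p(1),$$
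under $P_0$, because $\sum|\eta_k|^3=O(h^{1/2})$. Adding the coordinates $k\le k_0$ gives the log likelihood ratio $pX_n-p^2/2+o_p(1)$.

The likelihood ratio is uniformly integrable, since it and its limit in law both have mean one. So is $e^{pX_n}$, by convergence of the moment generating function. Hence, uniformly over events $\mathcal E$ determined by the data and any auxiliary randomisation,
$$P_p(\mathcal E)=E_0\{1_{\mathcal E}\,e^{pX_n-p^2/2}\}+o(1). \tag{2.10}$$

Under $P_p$, we have $e_k=Z_k-pa_k/\alpha$ for $k\le k_0$. For $k\in\mathcal K$,
$$e_k^2-1=Z_k^2-v_0-2ph^{1/2}\ell_k/\alpha-(2\xi_ke_k+\xi_k^2-\tau_k).$$
The sums $h^{1/2}\sum_{\mathcal K}\ell_k(2\xi_ke_k+\xi_k^2-\tau_k)$ and $h^{1/2}\sum_{\mathcal K}\nu_k\xi_k$ are centred and have variance $O(h^{1/2})$. Substituting in (2.9), we obtain under $P_p$
$$h^{1/2}U_0=\alpha(X_n-p)+W_n+o_p(1). \tag{2.11}$$

*Step 5: averaging.* Fix $y<y_0$. The infimum of the win rate over $\mathcal B$ is at most its average under the priors, with $p$ uniform on $[-p_0,p_0]$, plus $o(1)$. By (2.8), (2.10), (2.11) and dominated convergence in $p$, it is at most $E_0G(X_n,W_n)+o(1)$, uniformly over selectors. Here
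$$G(x,w)=\max_{d=\pm1}\frac1{2p_0}\int_{-p_0}^{p_0}1\{d(\alpha(x-p)+w)>y\}\,e^{px-p^2/2}\,dp .$$
The function $G$ is continuous and at most $e^{p_0|x|}$, so $E_0G(X_n,W_n)\to EG(X,W)$.

Multiplying by the standard normal density $\varphi(x)$ turns $e^{px-p^2/2}$ into $\varphi(x-p)$. For $|x|\le p_0$, extend the integral over $p$ to the whole line; it is then at most $\Phi((|w|-y)/\alpha)$. For the other values of $x$, use
$$\int_{|x|>p_0}\int_{-p_0}^{p_0}\varphi(x-p)\,dp\,dx\le1 .$$
This gives $w^*\le E\,\Phi((|W|-y)/\alpha)+1/(2p_0)$. Letting $p_0\to\infty$ and $y\uparrow y_0$,
$$w^*\le E\,\Phi((|W|-y_0)/\alpha).$$

Take $D=0$ and let $k_0\to\infty$. Then $\alpha^2\to R$ and $\omega^2\to2\int J^2$. The bound tends to $\Pi(\gamma)$ if $y_0=0$, and to a strictly smaller number if $y_0>0$. This proves (i) and (iii). If $s<9/4$, let $D\to\infty$ as well. Then $\omega\to0$, which proves (ii). ∎

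For $M\ge50$, the class $\mathcal F(s,M)$ contains a ball around $\cos\pi x$. Theorems 1 and 2 therefore give the answer to our question.

**Corollary 1.** Assume A.2, normal errors and $M\ge50$. Then
$$\lim_{n\to\infty}\ \sup_{\tilde h}\ \inf_{\theta\in\mathcal F(s,M)}w_n(\tilde h,\theta)=\begin{cases}1/2,&2<s<9/4,\\ \Pi(\gamma),&9/4<s\le3,\end{cases}$$
and $h^*$ attains the limit in both cases.

For the Epanechnikov kernel, $J(u)=\frac34(3u^2-1)$, so $\int J^2=9/10$ and $R=3/5$. Hence $\gamma=\sqrt3$ and
$$\Pi(\gamma)=\tfrac12+\tfrac13=\tfrac56 .$$

## 3. COMPARISON OF SELECTORS

The step in (2.6) is so short that it changes $L$ by only $o_p(1)$. Theorem 2(iii) shows that, near a flat function, insisting on a step of order $n^{-1/10}$ lowers the best win rate. In this section we compute what is gained and lost by such steps.

### 3.1 Longer steps

For $0<\lambda\le1$, put
$$h_\lambda=\hat h\exp\Big\{-\frac{2\lambda\,\hat h\,\hat U}{5R\hat\sigma^2}\Big\}.$$

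**Theorem 3.** Assume A.1–A.3 with $s>9/4$, and let $\theta$ be fixed and flat. Then
$$w_n(h_\lambda,\theta)\to\Pi\big((1-\lambda/2)\gamma\big).$$
Moreover, with $Z_1,Z_2$ independent standard normal,
$$\big(L(\hat h)-\min L,\ L(h_\lambda)-\min L\big)\xrightarrow{d}\frac{2\sigma^2}5\Big((Z_1+\gamma Z_2)^2,\ (Z_1+(1-\lambda)\gamma Z_2)^2\Big).$$

**Proof.** By (2.1), $\kappa\sim5\sigma^2R/h_n$. Lemmas 3 and 4 give $\log(h_\lambda/\hat h)=-2\lambda Q/\kappa+o_p(h_n^{1/2})$. By Proposition 1,
$$L(\hat h)-\min L=2U^2/\kappa+o_p(1),\qquad L(h_\lambda)-\min L=2(U-\lambda Q)^2/\kappa+o_p(1).$$
Lemma 3 gives the joint limit. Its second component is the smaller one exactly when $Z_2\{Z_1+(1-\lambda/2)\gamma Z_2\}>0$. ∎

The marginal limit for $\hat h$ is of the form found by Härdle, Hall and Marron (1988). The choice $\lambda=1$ removes the whole quadratic part, as in Hall and Johnstone (1992).

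### 3.2 Numerical values

For $K$ proportional to $(1-u^2)^k$, beta integrals give $\gamma^2=3k/(2k-1)$. Table 1 lists the resulting maximal win rates.

Table 2 evaluates Theorem 3 for the Epanechnikov kernel. The half step still wins 79% of the time, and removes more than half of the mean limiting excess loss. Among the rules listed, the one with the smallest excess loss wins least often.

Kim's test functions are $\sin4\pi x$, $2x$ and $32x(x-\frac12)(x-1)$. None of them is flat. By Theorem 1(iii), cross-validation can be beaten on each of them with probability tending to one, by a rule that does not know the function. The reason is that the linear part of $U$ is then concentrated near the ends, where residuals recover it.

## 4. CONCLUSION

Under the conditions of Corollary 1, no selector can be guaranteed to beat Epanechnikov cross-validation in more than five samples out of six, asymptotically. Below smoothness 9/4, none can be guaranteed to do better than a coin toss. One small correction of $\hat h$ attains both bounds. A high win rate need not mean a large reduction in error, so the two should be reported together.

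The results are limits, and say nothing about accuracy at sample sizes such as 50 or 100. The upper bounds are proved for normal errors. They apply to Kim's bootstrap selector as to any other, but we have not computed its own limiting win rate. The minimax value at $s=9/4$ is left open.

## REFERENCES

(1) Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā, Ser. A*, 50, 381–393.

(2) Dæhlen, I., Hjort, N.L. and Hobæk Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.

(3) Efron, B. (1975). Biased versus unbiased estimation. *Advances in Mathematics*, 16, 259–277.

(4) Faraway, J.J. and Jhun, M. (1990). Bootstrap choice of bandwidth for density estimation. *Journal of the American Statistical Association*, 85, 1119–1122.

(5) Hall, P. and Johnstone, I. (1992). Empirical functionals and efficient smoothing parameter selection. *Journal of the Royal Statistical Society, Ser. B*, 54, 475–530.

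(6) Härdle, W., Hall, P. and Marron, J.S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *Journal of the American Statistical Association*, 83, 86–95.

(7) Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge University Press.

(8) Kim, D. (1993). Nonparametric kernel regression function estimation with bootstrap method. *Journal of the Korean Statistical Society*, 22, No. 2.

(9) Pitman, E.J.G. (1937). The "closest" estimates of statistical parameters. *Proceedings of the Cambridge Philosophical Society*, 33, 212–222.

(10) Rice, J. (1984). Boundary modification for kernel regression. *Communications in Statistics: Theory and Methods*, 13, 893–900.

(11) Tibshirani, R.J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association*, 114, 697–712.

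(12) Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and its Applications*, 5, 302–305.

**Table 1** Limiting minimax win rate (normal errors, $s>9/4$)

| Kernel | $\gamma^2$ | $\Pi(\gamma)$ |
|---|---|---|
| Epanechnikov | 3 | .833 |
| Biweight | 2 | .804 |
| Triweight | 9/5 | .796 |

**Table 2** Win rate and excess loss (Epanechnikov kernel, flat $\theta$, $s>9/4$)

| Selector | Limiting win rate | Mean of limiting excess loss, relative to $\hat h$ |
|---|---|---|
| $h^*$ | .833 | 1 |
| $h_{1/4}$ | .814 | .672 |
| $h_{1/2}$ | .791 | .438 |
| $h_1$ | .727 | .250 |
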